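\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{A Short Proof Of A Bernstein Inequality\\ For Spatial Lattice Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the Bernstein inequality of Valenzuela-Dom\'inguez, Krebs and Franke for strongly mixing random fields on $\Z^N$. The dependence between blocks is handled by multiplying out a single product, without any recursion or coupling. The argument is self-contained and improves the constants.
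\end{abstract}

\section{Introduction}

A Bernstein inequality bounds the tails of a sum of bounded random variables in terms of their variances. For dependent observations, such bounds are the usual route to uniform consistency of nonparametric estimators. Versions for strongly mixing time series are due to \citet{carbon} and \citet{mpr}, among others. \citet[Theorem~3.1]{vkf} obtain one for random fields on $\Z^N$, without assuming stationarity or a rate of mixing. That theorem is the subject of this article.

The main work lies in bounding the Laplace transform of a sum over separated blocks. \citet{vkf} use big and small blocks and remove them one at a time with the inequality of \citet{davydov}. Each removal raises the order of an $L^p$-norm, so a whole chain of H\"older exponents has to be controlled.

The simplest related argument that we know is in \citet[Lemma~8]{mpr} for $N=1$ and in \citet[proof of Proposition~2.1, part~(A)]{krebs} for general $N$. Both treat geometric mixing rates and use blocks of equal size. The blocks are decoupled by a lemma on products which goes back to \citet{ibragimov} and is proved by induction on the number of factors. This leaves an additive error. The theorem of \citet{vkf} can be reached in this way too, if a further estimate converts that error into the factor appearing there, which involves a root of the mixing coefficient.

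Our proof needs neither the induction nor the conversion. Suppose that at most $R$ centered variables $W_j$ with $|W_j|\le 1/2$ belong to separated blocks, and let $\alpha$ be the mixing coefficient at the separating distance. Every mixed moment of distinct $W_j$ is one covariance, so that
\[
\E\prod_{j\in J}W_j\le\alpha\le\big(\alpha^{1/R}\big)^{|J|}\qquad\text{for } J\ne\emptyset .
\]
Hence, to bound $\E\prod_j(c+W_j)$ for $c\ge0$, we may replace every $W_j$ by the number $\alpha^{1/R}$. This is the entire decoupling step, and it produces the required root directly.

Its ingredients are known. \citet{azuma} derives exponential bounds by multiplying out a product when all mixed moments vanish. Tail bounds under geometrically bounded mixed moments are given by \citet{ps} and \citet{ik}, see also \citet{pr}. Estimating mixed moments by covariances is standard in moment inequalities, e.g., \citet{dl}. What we add is the observation that mixing blocks satisfy such a geometric bound with ratio $\alpha^{1/R}$, and that this yields the theorem. The preparatory steps are taken from earlier work: blocking from \citet{bernstein}, averaging over classes from \citet[Section~5]{hoeffding}, the partition from \citet{krebs} and the variance bound from \citet{vkf}.

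Section~\ref{sec:def} fixes the notation. Section~\ref{sec:main} proves the inequality in a sharpened form and then recovers the original statement. The only fact about mixing that we use, a covariance bound for two bounded variables, is proved in the Appendix.

\section{Definitions and Notation}\label{sec:def}

Let $N\in\N=\{1,2,\ldots\}$ and let $Z=\{Z(s):s\in\Z^N\}$ be a family of real random variables on a probability space $(\Omega,\mathcal{A},\p)$. Distances between lattice points, and between sets of them, refer to the metric $d_\infty(s,t)=\max_k|s_k-t_k|$. For $n\in\N^N$ we put
\[
I_n=\prod_{k=1}^N\{1,\ldots,n_k\},\qquad \bn=n_1\cdots n_N,\qquad S_n=\sum_{s\in I_n}Z(s).
\]
Following \citet{rosenblatt}, the dependence between two sub-$\sigma$-algebras is measured by
\[
\alpha(\cF,\cG)=\sup\{|\p(F\cap G)-\p(F)\p(G)|:F\in\cF,\ G\in\cG\}.
\]
With $\cF(I)=\sigma(Z(s):s\in I)$, define for $k\in\N$
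\[
\alpha(k)=\sup_{d_\infty(I,I')\ge k}\alpha(\cF(I),\cF(I')),\qquad
\bar\alpha_k=\sum_{u=1}^k u^{N-1}\alpha(u).
\]
The sequence $\alpha(k)$ is non-increasing and lies in $[0,1]$. If it tends to zero, $Z$ is called strongly mixing.

The number of lattice points at distance $u\in\N$ from a given one is
\begin{equation}\label{eq:sphere}
(2u+1)^N-(2u-1)^N\le\gamma u^{N-1},\qquad \gamma:=3^N-1 .
\end{equation}
Indeed, the left-hand side is a polynomial in $u$ of degree $N-1$ whose coefficients are non-negative and sum to $3^N-1$. In \citet{vkf}, $\gamma$ is any constant for which this inequality holds; ours is the smallest one.

Empty products and $0^0$ are equal to $1$.

\section{Exponential inequalities for \texorpdfstring{$\alpha$}{alpha}-mixing lattice processes}\label{sec:main}

\begin{theorem}[Bernstein inequality]\label{thm:main}
Suppose that $\E Z(s)=0$, $|Z(s)|\le B$ and $\E Z(s)^2\le\sigma^2$ for all $s\in\Z^N$. Let $n,P\in\N^N$ with $P_k\le n_k$ for all $k$, and put
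\begin{gather*}
\bP=P_1\cdots P_N,\qquad \underline p=\min_k P_k,\qquad \overline p=\max_k P_k,\\
R=\bn/\bP,\qquad v=\sigma^2+4B^2\gamma\bar\alpha_{\overline p}.
\end{gather*}
If $\epsilon>0$, $\beta>0$ and $2^NB\bP\beta\le1/3$, then
\begin{equation}\label{eq:main}
\p(|S_n|\ge\epsilon)\le2\exp\Big\{R\,\alpha(\underline p)^{1/R}-\beta\epsilon+4^N\beta^2v\,\bn\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
For $j\in\N^N$ define a block and its rescaled sum by
\[
C_j=\{s\in I_n:\lceil s_k/P_k\rceil=j_k\text{ for all }k\},\qquad
Y_j=2^N\beta\sum_{s\in C_j}Z(s).
\]
Sort the indices of the non-empty blocks into $2^N$ classes $L$, possibly empty, according to the parities of $j_1,\ldots,j_N$. Since $\lceil x/2\rceil\le x$ for $x\ge1$, we have $|L|\le\prod_k\lceil n_k/(2P_k)\rceil\le R$. Distinct indices in a class differ by at least $2$ in some coordinate, so their blocks are more than $\underline p$ apart. As $\beta S_n$ is the average of the $2^N$ sums $\sum_{j\in L}Y_j$, convexity gives
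\begin{equation}\label{eq:convex}
\E e^{\beta S_n}\le\max_L\,\E\prod_{j\in L}e^{Y_j}.
\end{equation}

A block has at most $\bP$ points and diameter less than $\overline p$. Thus $|Y_j|\le1/3$ and, by Proposition~\ref{prop:cov} and \eqref{eq:sphere},
\[
\E Y_j^2\le4^N\beta^2\bP\Big(\sigma^2+\sum_{u=1}^{\overline p}\gamma u^{N-1}\cdot4B^2\alpha(u)\Big)=4^N\beta^2v\,\bP=:a.
\]
The variable $W_j=Y_j+Y_j^2-\E Y_j^2$ is centered, and $|W_j|\le1/3+1/9<1/2$. From $e^y\le1+y+y^2$ for $|y|\le1$ we get
\begin{equation}\label{eq:block}
0<e^{Y_j}\le1+a+W_j .
\end{equation}

Now fix a class $L$ and put $\theta=\alpha(\underline p)^{1/R}\le1$. If $i\in J\subseteq L$, then
\begin{equation}\label{eq:moment}
\E\prod_{j\in J}W_j=\Cov\Big(W_i,\prod_{j\in J\setminus\{i\}}W_j\Big)\le\alpha(\underline p)=\theta^R\le\theta^{|J|}.
\end{equation}
Indeed, the covariance vanishes for $J=\{i\}$. Otherwise its two arguments are bounded by $1/2$ and depend on sets more than $\underline p$ apart, so Proposition~\ref{prop:cov} applies. Multiplying \eqref{eq:block} over $j\in L$, expanding, and using \eqref{eq:moment} and the binomial theorem, we obtain
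\begin{equation}\label{eq:expand}
\E\prod_{j\in L}e^{Y_j}\le\sum_{J\subseteq L}(1+a)^{|L|-|J|}\,\E\prod_{j\in J}W_j
\le(1+a+\theta)^{|L|}\le e^{R(a+\theta)} .
\end{equation}
By \eqref{eq:convex} and Markov's inequality, $\p(S_n\ge\epsilon)\le e^{-\beta\epsilon+R(a+\theta)}$. The same holds for $-Z$. Since $Ra=4^N\beta^2v\,\bn$, the two bounds add up to \eqref{eq:main}.
\end{proof}

The original inequality follows by comparing constants. In \citet{vkf}, $P$ and $Q$ are sequences indexed by $n$, but the assertion concerns one $n$ at a time, so we state it for arbitrary vectors.

\begin{corollary}[{\citealp[Theorem~3.1]{vkf}}]\label{cor:vkf}
Let $Z$ and the notation be as in Theorem~\ref{thm:main}. Let $n,P,Q\in\N^N$ satisfy $Q_k\le P_k$ and $P_k+Q_k<n_k$ for all $k$, and put $\underline q=\min_kQ_k$. If $\epsilon>0$, $\beta>0$ and $2^{N+1}B\bP e\beta<1$, then
\begin{align*}
\p(|S_n|\ge\epsilon)&\le2\exp\Big\{12\sqrt e\,2^N\frac{\bn}{\bP}\,\alpha(\underline q)^{\bP/[\bn(2^N+1)]}\Big\}\\
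&\qquad\cdot\exp\Big\{-\beta\epsilon+2^{3N}\beta^2e\big(\sigma^2+12B^2\gamma\bar\alpha_{\overline p}\big)\bn\Big\}.
\end{align*}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} applies because $2e>3$. Since $\underline q\le\underline p$, we have $\alpha(\underline p)\le\alpha(\underline q)\le1$, and therefore $\alpha(\underline p)^{1/R}\le\alpha(\underline q)^{1/[R(2^N+1)]}$. Finally, $1\le12\sqrt e\,2^N$, $4^N\le2^{3N}e$ and $v\le\sigma^2+12B^2\gamma\bar\alpha_{\overline p}$.
\end{proof}

The same expansion also gives an error linear in the mixing coefficient, of the kind obtained from the product lemma by \citet{mpr} and \citet{krebs}. In \eqref{eq:expand}, bound each of the fewer than $2^R$ moments with $J\neq\emptyset$ by $\alpha(\underline p)$. The sum is then at most $(1+a)^{|L|}(1+2^R\alpha(\underline p))$. Hence \eqref{eq:main} also holds with the factor $1+2^R\alpha(\underline p)$ in place of $\exp\{R\,\alpha(\underline p)^{1/R}\}$.

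\appendix
\section{Appendix}

The following covariance bound is classical, see \citet{ibragimov}. We include the usual proof by Hoeffding's covariance identity.

\begin{proposition}\label{prop:cov}
Let $\xi$ be $\cF$-measurable with $|\xi|\le b$ and let $\eta$ be $\cG$-measurable with $|\eta|\le c$. Then $|\Cov(\xi,\eta)|\le4bc\,\alpha(\cF,\cG)$.
\end{proposition}

\begin{proof}
Write $\xi+b=\int_{-b}^b\mathbf 1\{\xi>x\}\,\mathrm dx$, and similarly for $\eta$. By Fubini's theorem,
\[
\Cov(\xi,\eta)=\int_{-b}^b\int_{-c}^c\big[\p(\xi>x,\eta>y)-\p(\xi>x)\p(\eta>y)\big]\,\mathrm dy\,\mathrm dx ,
\]
and the integrand is at most $\alpha(\cF,\cG)$ in absolute value.
\end{proof}

\end{document}
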